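# A Short Proof of Slow Mixing in the SK Model under a Disorder-Dependent Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Sherrington–Kirkpatrick model at inverse temperature $\beta=19/20$. A theorem of GPT-5.6 Sol states that, with probability tending to one, some inhomogeneous external field chosen after the disorder makes the mixing time of Glauber dynamics exponential in $n$. We give a short proof that works directly with the top eigenvector of the interaction matrix.

Deleting the top eigencomponent of a vector can only lower its Rayleigh quotient. This observation replaces the Lanczos decomposition of the original proof and the multidimensional entropy estimate that goes with it. From random matrix theory we need only orthogonal invariance and the convergence of the largest eigenvalue to $2$. A separate short argument shows that, at the same $\beta$, the disorder-dependent field can be bounded coordinatewise by an absolute constant.

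## 1 Model and main theorem

Throughout, $n\ge2$ and $W$ is an $n\times n$ GOE matrix. That is, $W$ is symmetric and its entries on and above the diagonal are independent centered Gaussians, of variance $1/n$ off the diagonal and $2/n$ on it. The Gibbs measure with field $h\in\mathbb R^n$ is

$$\mu_{W,h}(\sigma)\propto\exp\Big\{\frac\beta2\sigma^\top W\sigma+h^\top\sigma\Big\},\qquad \sigma\in\{\pm1\}^n .$$

One step of the heat-bath Glauber dynamics redraws a uniformly chosen spin from its conditional law given the others. We write $t_{\rm mix}(W,h)$ for the first time at which the chain is within total-variation distance $1/4$ of $\mu_{W,h}$ from every initial state.

**Theorem 1.1** ([1, Theorem 1.1], with an explicit constant). *Let $\beta=19/20$ and $c=1/5000$. Then*

$$\mathbb P\big(\exists h\in\mathbb R^n:\ t_{\rm mix}(W,h)\ge e^{cn}\big)\longrightarrow1 .$$

*In particular, $\mathbb P\big(\forall h\in\mathbb R^n:\ t_{\rm mix}(W,h)\le n^K\big)\to0$ for each fixed $K<\infty$.*

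**Overview.** Let $v$ be the top eigenvector of $W$. We keep roughly half of the spins, those where $|v_i|$ is largest, and freeze the others with the field. On the retained spins, the rank-one part of $W$ along $v$ raises the free energy by more than $0.32\,n$ above the entropy. Configurations almost orthogonal to $v$ miss this gain, and the rest of $W$ gives them less than $0.3196\,n$. They therefore have exponentially small mass, yet the dynamics must visit them to change the sign of its overlap with $v$.

**Remark 1.2** (Earlier work). The strategy is due to [1], which contains the only earlier proof known to us. It consists of thresholding a leading mode, comparing an annealed bound on a slab with a product-measure lower bound, and pinning the complement. Our contribution is the shorter execution, chiefly Lemma 2.1. No result of [1] is used.

Dong, Jiang, Pham and Yao [2] also truncate the top GOE eigenvector, in a study of principal minors. They compute the conditional mean of a quadratic form given that eigenvector and the spectrum, whereas we need an exponential moment. The completion of the square in Proposition 3.2 is the usual Curie–Weiss device, and Lemma 5.1 is a form of the standard bottleneck bound [4, Chapter 7].

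The proof has four steps:

(i) a Gaussian bound for $W$ with its top eigencomponent removed;

(ii) two estimates for the retained spins;

(iii) one numerical inequality;

(iv) the choice of the field.

## 2 Rank-one decomposition

We use two classical facts about the GOE [3, Corollary 2.5.4 and Theorem 2.1.22].

- We may realize $W=O\Lambda O^\top$, where $\Lambda$ is the diagonal matrix of eigenvalues in decreasing order and $O$ is an independent Haar orthogonal matrix.
- The largest eigenvalue $\lambda=\Lambda_{11}$ tends to $2$ in probability.

Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^n$ independent of $(O,\Lambda)$, and set

$$v=Oe_1,\qquad g=\chi v,\qquad R=W-\lambda vv^\top .$$

Then $g_1,\dots,g_n$ are i.i.d. standard Gaussians, independent of $\Lambda$, and $v=g/\|g\|$. Vector norms are Euclidean and matrix norms are operator norms.

**Lemma 2.1** (Gaussian domination of the remainder). *For every fixed $x\in\mathbb R^n$ and $\theta\ge0$,*

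$$\mathbb E\big[e^{\theta x^\top Rx}\,\big|\,g\big]\le e^{\theta^2\|x\|^4/n},\qquad \mathbb E\big[|x^\top Rx|\,\big|\,g\big]\le\frac{5\|x\|^2}{\sqrt n}. \tag{1}$$

*Proof.* Let $y$ be the projection of $x$ onto $v^\perp$, so that $x^\top Rx=(O^\top y)^\top\Lambda(O^\top y)$. Multiplying $O$ on the right by an orthogonal matrix fixing $e_1$ preserves the law of $O$ and changes neither $g$ nor $y$. Hence, given $(g,\Lambda)$, the vector $O^\top y$ is uniform on the sphere of radius $\|y\|$ in $e_1^\perp$. Given $g$, the variable $x^\top Rx$ thus has the law of $\|y\|^2Q$, where

$$Q=\omega^\top\Lambda\omega$$

and $\omega$ is a uniform unit vector in $e_1^\perp$, independent of $(g,\Lambda)$.

Generate $\omega$ from an independent uniform unit vector $\xi\in\mathbb R^n$ by writing $\xi=\xi_1e_1+(1-\xi_1^2)^{1/2}\omega$. Then

$$Y:=\xi^\top\Lambda\xi=\xi_1^2\lambda+(1-\xi_1^2)Q$$

has the law of $W_{11}$, namely $N(0,2/n)$. Since $Q\le\lambda$,

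$$0\le Y-Q\le2\|\Lambda\|\,\xi_1^2 .$$

The left inequality gives

$$\mathbb E e^{sQ}\le\mathbb Ee^{sY}=e^{s^2/n}\qquad(s\ge0).$$

The right inequality, with $\mathbb E\xi_1^2=1/n$ and $\mathbb E\|\Lambda\|^2\le\mathbb E\operatorname{Tr}W^2=n+1$, gives

$$\mathbb E|Q|\le\sqrt{\frac2n}+\frac{2\sqrt{n+1}}n\le\frac5{\sqrt n}.$$

Both claims follow because $\|y\|\le\|x\|$. $\square$

## 3 Two bounds for the active subsystem

Let $G\sim N(0,1)$, let $a$ be the median of $|G|$, and put

$$S=\{i:|g_i|>a\},\qquad \kappa=\mathbb E\big[\mathbf 1_{\{|G|>a\}}\log\cosh G\big].$$

By the law of large numbers, in probability,

$$\frac{|S|}n\to\frac12,\qquad\frac{\|g\|^2}n\to1,\qquad\frac1n\sum_{i\in S}\log\cosh g_i\to\kappa. \tag{2}$$

Let $\Sigma$ be the set of vectors with entries $\pm1$ on $S$ and $0$ elsewhere. It is a subset of $\{0,\pm1\}^n$ determined by $g$, so (1) applies term by term to sums over $\Sigma$. For $x\in\Sigma$ define

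$$H(x)=\frac\beta2x^\top Wx=\frac{\beta\lambda}2(v^\top x)^2+\frac\beta2x^\top Rx. \tag{3}$$

Split $\Sigma$ into two wells and a slab,

$$A_\pm=\{x\in\Sigma:\pm v^\top x>1\},\qquad B=\{x\in\Sigma:|v^\top x|\le1\},$$

and write

$$Z=\sum_{x\in\Sigma}e^{H(x)},\qquad Z_B=\sum_{x\in B}e^{H(x)},\qquad \pi(x)=\frac{e^{H(x)}}Z .$$

**Proposition 3.1** (Upper bound on the slab).

$$\log Z_B\le|S|\log2+\frac{\beta^2}{16}\,n+o_{\mathbb P}(n).$$

*Proof.* On $B$ the rank-one term in (3) is at most $\beta|\lambda|/2$. By the first bound in (1) and Markov's inequality given $g$, with probability at least $1-1/n$,

$$Z_B\le e^{\beta|\lambda|/2}\sum_{x\in\Sigma}e^{\beta x^\top Rx/2}\le e^{\beta|\lambda|/2}\cdot n\,2^{|S|}e^{\beta^2|S|^2/(4n)} .$$

Take logarithms and use $\lambda\to2$ and $|S|/n\to1/2$. $\square$

**Proposition 3.2** (Lower bound on the partition function).

$$\log Z\ge|S|\log2+\Big(\kappa-\frac1{4\beta}\Big)n-o_{\mathbb P}(n).$$

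*Proof.* With probability tending to one, $\lambda>0$. Since $g=\|g\|v$, completing the square then gives

$$\frac{\beta\lambda}2(v^\top x)^2\ge g^\top x-\frac{\|g\|^2}{2\beta\lambda}.$$

Insert this into (3), and apply Jensen's inequality under the probability measure

$$\nu(x)=\frac{e^{g^\top x}}{\prod_{i\in S}2\cosh g_i},\qquad x\in\Sigma .$$

The result is

$$\log Z\ge\sum_{i\in S}\log(2\cosh g_i)-\frac{\|g\|^2}{2\beta\lambda}+\frac\beta2\sum_{x\in\Sigma}\nu(x)\,x^\top Rx .$$

The measure $\nu$ depends only on $g$. By the second bound in (1), the last sum has expected absolute value at most $5\sqrt n$, so it is $o_{\mathbb P}(n)$. Now use (2) and $\lambda\to2$. $\square$

## 4 Numerical separation

**Lemma 4.1** (The gain exceeds the cost). *For $\beta=19/20$,*

$$\kappa>0.32\qquad\text{and}\qquad\frac1{4\beta}+\frac{\beta^2}{16}<0.3196 .$$

*Proof.* The second quantity equals $5/19+361/6400=0.31956\ldots$. For the first, let $\varphi$ be the density of $G$. From $e^{-t}\ge1-t$,

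$$\mathbb P(|G|\le0.68)\ge\sqrt{2/\pi}\,\big(0.68-0.68^3/6\big)>0.797\cdot0.6275>\tfrac12 .$$

Thus $a<0.68$, and

$$\mathbb E\big[\,|G|\;\big|\;|G|>a\big]=4\varphi(a)>2\sqrt{2/\pi}\,e^{-0.2312}>2\cdot0.797\cdot0.793>1.26 .$$

Since $\log\cosh$ is convex, Jensen's inequality gives $\kappa\ge\frac12\log\cosh1.26$. Finally,

$$\cosh1.26>1+\frac{1.26^2}2+\frac{1.26^4}{24}>1.898>e^{0.64}.\qquad\square$$

Recall that $2c=0.0004$. Subtracting Proposition 3.2 from Proposition 3.1 bounds $\pi(B)=Z_B/Z$. Together with the symmetry $H(-x)=H(x)$, this shows that, with probability tending to one,

$$\pi(B)\le e^{-2cn},\qquad\pi(A_+)=\pi(A_-)>\tfrac13 . \tag{4}$$

## 5 Embedding by an external field

For $\sigma\in\{\pm1\}^n$, let $\sigma_S\in\Sigma$ be obtained by setting the coordinates outside $S$ to zero. Denote by $\pi_h$ the law of $\sigma_S$ under $\mu_{W,h}$.

**Lemma 5.1** (Bottleneck bound). *For every $h\in\mathbb R^n$,*

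$$4\,t_{\rm mix}(W,h)\,\pi_h(B)\ge\min\{\pi_h(A_+),\pi_h(A_-)\}.$$

*Proof.* Let $A$ be the well of smaller $\pi_h$-mass, so $\pi_h(A)\le1/2$. Run the full chain from stationarity for $t=t_{\rm mix}(W,h)$ steps. From any initial state, $\sigma_S\notin A$ at time $t$ with probability at least $1/2-1/4$. Hence $\sigma_S$ starts in $A$ and ends outside $A$ with probability at least $\pi_h(A)/4$.

One step changes $v^\top\sigma_S$ by at most $2$, so the first step out of $A$ lands in $B$. By stationarity, the probability of visiting $B$ at one of the times $1,\dots,t$ is at most $t\,\pi_h(B)$. $\square$

*Proof of Theorem 1.1.* Fix a realization satisfying (4), let $C=[n]\setminus S$, and set

$$h_i=-\beta\sum_{j\in C}W_{ij}\quad(i\in S),\qquad h_j=M\quad(j\in C). \tag{5}$$

When all spins in $C$ equal $+1$, the field on $S$ cancels the interaction between $S$ and $C$. The conditional law of $\sigma_S$ on this event is therefore $\pi$. As $M\to\infty$ with $n$ and $W$ fixed, the event has $\mu_{W,h}$-probability tending to one, so $\pi_h\to\pi$.

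For some finite $M$ we thus have $\pi_h(A_\pm)>1/3$ and $\pi_h(B)<2e^{-2cn}$. Lemma 5.1 gives

$$t_{\rm mix}(W,h)\ge\frac{e^{2cn}}{24},$$

which is at least $e^{cn}$ for large $n$. The existence of such an $h$ is a property of $W$ alone, and (4) holds with probability tending to one. This proves the first assertion. The second follows since $n^K=o(e^{cn})$. $\square$

## 6 Interpretation and bounded fields

The proof in [1] uses twenty Lanczos steps to obtain an exactly Gaussian remainder. The price is a signal of rank up to $21$, which calls for limit laws for a truncated Haar frame and an entropy estimate in $21$ dimensions. Lemma 2.1 shows that exact Gaussianity is unnecessary, because conditioning on the true top eigenvector biases the remainder in the favorable direction.

With a rank-one signal, the slab can be bounded by summing over the whole cube. By symmetry it suffices to bound $Z$ itself from below, so the trial measure need not be conditioned on a well. The slab $|v^\top x|\le1$ blocks single flips for any unit vector $v$, so no delocalization estimate is needed.

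The theorem in [1] does not cover uniformly bounded fields [1, Remark 1.2]. The following addition, which plays no part in the proof above, covers them.

**Proposition 6.1** (Bounded disorder-dependent fields). *For $\beta=19/20$, Theorem 1.1 remains true when $h$ is restricted to $\max_i|h_i|\le10^6$.*

*Proof.* Assume (4) and $\beta\|W\|\le2$. The latter has probability tending to one, since $\lambda\to2$ and $-W$ has the law of $W$. Take the field (5) with $M=10^6$, but replace by $0$ each coordinate whose absolute value exceeds $M$. The discarded coordinates form a vector $u$ supported on $S$, with

$$\sum_i|u_i|\le\frac{\|\beta W\mathbf 1_C\|^2}M\le\frac{4n}M .$$

Write $\sigma=x+\mathbf 1_C-2\,\mathbf 1_T$ with $x\in\Sigma$ and $T\subseteq C$. Up to an additive constant, $\log\mu_{W,h}(\sigma)$ equals $H(x)-2M|T|-D$, where

$$D=u^\top x+2\beta\,\mathbf 1_T^\top W(x+\mathbf 1_{C\setminus T}),\qquad |D|\le\frac{4n}M+4\sqrt{n|T|}\le\frac{8n}M+M|T| .$$

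Keeping only $T=\varnothing$ for the lower bound, we obtain for every $x$

$$e^{-8n/M}\le\sum_{T\subseteq C}e^{-2M|T|-D}\le e^{8n/M}(1+e^{-M})^n\le e^{9n/M}.$$

Hence $e^{-17n/M}\le\pi_h(x)/\pi(x)\le e^{17n/M}$. By (4) and Lemma 5.1,

$$t_{\rm mix}(W,h)\ge\tfrac1{12}\,e^{(2c-34/M)n}\ge e^{cn}$$

for large $n$. $\square$

Both constructions choose an inhomogeneous field after seeing $W$. They give no information about homogeneous fields or about fields independent of the disorder.
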